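# A SHORT PROOF OF THE SEMILOCAL CONVERGENCE OF THE TWO-STEP NEWTON METHOD ON A RESTRICTED REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and George for the two-step Newton method in Banach spaces. The derivative is center-Lipschitz with constant $l_0$ and Lipschitz with constant $l$ on a restricted region. The length $\eta$ of the first step satisfies their criterion $(l+4l_0+\sqrt{l^2+8l_0l})\,\eta\le4$, with $l_0\eta\le\frac12$. Comparison with the geometric series of ratio $1-l_0\eta$ replaces the technique of recurrent functions by a two-line induction. The inequality $l_0\eta\le\frac12$ is automatic for $l\ge l_0$ and is also used in the original proof. An example shows that it cannot simply be omitted.

**MSC.** 65J15, 65H10, 49M15.

**Keywords.** Banach space, two-step Newton method, majorizing sequence, restricted convergence region.

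## 1. INTRODUCTION

Throughout, $B_1$ and $B_2$ are Banach spaces, $\Omega$ is an open convex subset of $B_1$, and $F:\Omega\to B_2$ is continuously Fréchet differentiable. We write $S(x,r)$ and $\bar S(x,r)$ for the open and closed balls of radius $r$ about $x$. To approximate a solution of

$$F(x)=0, \tag{1}$$

the two-step Newton method starts at $x_0\in\Omega$ and computes

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n). \tag{2}$$

Kantorovich's theorem [8] uses one Lipschitz constant for $F'$. The main theorem of Argyros and George [1, Theorem 3] uses two: a center-Lipschitz constant $l_0$ on $\Omega$, and a Lipschitz constant $l$ on a smaller set. With $\eta=\|y_0-x_0\|$, its convergence criterion is

$$l_1\eta\le\tfrac12,\qquad\text{where } l_1=\tfrac18\Big(l+4l_0+\sqrt{l^2+8l_0l}\Big). \tag{3}$$

This criterion is introduced in [1, Remark 2] under the assumption $l_0\eta\le\frac12$. The assumption is used again at the start of the proof there, but is not repeated in the list of hypotheses. We list it explicitly, and Proposition 4 and Example 6 deal with the case where it fails.

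The main difficulty is to show that the scalar majorizing sequence converges. In [1] this is done with recurrent functions, extending [2]; see [3, 4, 9] for related results. That argument needs two families of polynomials, a recurrence for each family, a root of an auxiliary cubic, and two limit functions. The other classical technique, which goes back to Kantorovich, propagates a system of recurrence relations driven by an auxiliary nonlinear sequence. The effect of a center-Lipschitz condition on Kantorovich's criterion is also studied in [7].

The proof below uses neither technique. We bound the $k$th step by $\eta q^k$ with $q=1-l_0\eta$. For this ratio the lower bound on the $k$th denominator telescopes to $q^k$, so the index cancels and all the induction steps reduce to one inequality.

The closest precedent we know is the estimate by powers of $\frac12$ in the classical theorem, as in the one-constant version of Ciarlet and Mardare [6]. It corresponds to $l=l_0=1/(2\eta)$. Another simplified proof of the classical theorem, by telescopic series, is given in [5]. The passage from the scalar sequence to the iterates and the uniqueness argument are standard [8, 10], and we write them out in full. The criterion, the majorizing sequence and the restricted region are taken from [1]. The results of [1] on Traub's method and on local convergence are not considered here.

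Section 2 contains the proof, and Section 3 contains two examples.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

We begin with the majorizing sequence. Let $l_0,l,\eta>0$ and fix $c\in\{l_0,l\}$. Put $c_1=c$ and $c_k=l$ for $k\ge2$, and define

$$u_0=0,\qquad u_1=\eta,\qquad u_{k+1}=u_k+\frac{c_k(u_k-u_{k-1})^2}{2(1-l_0u_k)}\quad(k\ge1). \tag{4}$$

The sequences of [1] are $t_n=u_{2n}$ and $s_n=u_{2n+1}$. Formulas (5) and (6) of that paper define $t_1$ in two different ways, corresponding to $c=l_0$ and $c=l$. We treat both.

**Lemma 1.** *Suppose that (3) holds, and that $c=l$ or $l_0\eta\le\frac12$. Put $q=1-l_0\eta$. Then the sequence (4) is well defined and*

$$0<u_{k+1}-u_k\le\eta q^k\qquad(k\ge0). \tag{5}$$

*In particular, it increases strictly to a limit $t_*\le\eta/(1-q)=1/l_0$.*

*Proof.* Since $2l_1>l_0$, we have $0<q<1$. The smaller root of the quadratic $2(1-l_0t)^2-lt$ is $1/(2l_1)$, so (3) gives $l\eta\le2q^2$. If $l_0\eta\le\frac12$, then also $l_0\eta\le\frac12\le2q^2$. Thus $c_k\eta\le2q^2$ for all $k$.

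Estimate (5) is clear for $k=0$. If it holds for all indices below some $k\ge1$, then

$$1-l_0u_k\ge1-(1-q)(1+q+\dots+q^{k-1})=q^k, \tag{6}$$

and therefore

$$0<u_{k+1}-u_k\le\frac{c_k(\eta q^{k-1})^2}{2q^k}=\frac{c_k\eta}{2q^2}\,\eta q^k\le\eta q^k.\qquad\square$$

**Remark 2.** The following observations are not needed for the proof of the theorem.

(a) With an arbitrary ratio $t$ in place of $q$, the $k$th induction step asks for

$$\tfrac l2\eta t^{k-2}+l_0\eta(1+t+\dots+t^{k-1})-1\le0.$$

The left-hand sides are the recurrent functions of [1]. At $t=q$ they collapse to $q^{k-2}(\frac l2\eta-q^2)$. The choice of $q$ is natural, because when $c=l$ and (3) is an equality, $u_k=(1-q^k)/l_0$ exactly.

(b) The rate in [1, Lemma 1] is not lost. For $c\le l$, formulas (4)–(6) give

$$\frac{u_{k+1}-u_k}{u_k-u_{k-1}}\le\frac{l\eta}{2(1-l_0\eta)}\le\gamma:=\frac{2l}{l+\sqrt{l^2+8l_0l}},$$

since the middle term increases with $\eta$ and equals $\gamma$ at $\eta=1/(2l_1)$. Hence $t_*\le\eta/(1-\gamma)$.

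The theorem uses the following conditions (A), labeled as in [1].

**(a1)** $F'(x_0)$ has a bounded inverse, and $\|F'(x_0)^{-1}F(x_0)\|=\eta$.

**(a2)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|$ for all $x\in\Omega$.

**(a3)** $\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le l\|y-x\|$ for all $x,y$ in $S_0:=\Omega\cap S(y_0,\frac1{l_0}-\eta)$.

**(a4)** Criterion (3) holds, with $l_0\eta\le\frac12$.

**(a5)** $\bar S(x_0,t_*)\subset\Omega$, where $t_*$ is the limit of the increasing sequence (4).

**(a6)** $l_0(t_*+t_*^1)<2$ for some $t_*^1\ge t_*$. We put $S_1:=\Omega\cap\bar S(x_0,t_*^1)$.

No order between $l$ and $l_0$ is assumed. If $l\ge l_0$, then $l_1\ge l_0$, and (a4) is just (3).

**Theorem 3.** *Under conditions (A), method (2) is well defined, and $x_n\in S_0\subset S(y_0,\frac1{l_0}-\eta)$ for all $n\ge1$. The sequence $\{x_n\}$ converges to a point $x_*\in\bar S(x_0,t_*)$, which is the unique solution of (1) in $S_1$. Moreover, $\|x_*-x_n\|\le t_*-t_n$ and $\|x_*-y_n\|\le t_*-s_n$ for all $n\ge0$.*

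*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the iterates, nor the solutions, nor the conditions. So we may assume $F'(x_0)=I$. With $z_{2n}=x_n$ and $z_{2n+1}=y_n$, method (2) becomes $z_{k+1}=z_k-F'(z_k)^{-1}F(z_k)$. For $x,y\in\Omega$ and any bounded linear operator $T$, we have

$$F(y)-F(x)-T(y-x)=\int_0^1\big[F'(x+\tau(y-x))-T\big](y-x)\,d\tau. \tag{7}$$

*Majorization.* We show by induction that $z_{k+1}$ is defined and

$$\|z_{k+1}-z_k\|\le u_{k+1}-u_k. \tag{8}$$

For $k=0$ this is (a1). Suppose it holds for all indices below some $k\ge1$. Summing and using Lemma 1, we get

$$\|z_j-x_0\|\le u_j<t_*,\qquad\|z_j-y_0\|\le u_j-\eta<\tfrac1{l_0}-\eta\qquad(1\le j\le k).$$

Thus $z_1,\dots,z_k\in S_0$ by (a5). By (a2), $\|F'(z_k)-I\|\le l_0u_k<1$. The Neumann series then shows that $F'(z_k)$ is invertible, with

$$\|F'(z_k)^{-1}\|\le\frac1{1-l_0u_k}. \tag{9}$$

Next, $\|F'(w)-F'(z_{k-1})\|\le c_k\|w-z_{k-1}\|$ for every $w$ on the segment $[z_{k-1},z_k]$. For $k\ge2$ this is (a3), since $S_0$ is convex. For $k=1$ and $c=l_0$ it is (a2). For $k=1$ and $c=l$ it follows from (a3) and the continuity of $F'$, because $\eta\le\frac1{l_0}-\eta$ places the half-open segment $(x_0,y_0]$ in $S_0$.

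Apply (7) with $x=z_{k-1}$, $y=z_k$ and $T=F'(z_{k-1})$. By the definition of $z_k$, the left-hand side is $F(z_k)$. Hence

$$\|F(z_k)\|\le\tfrac{c_k}2(u_k-u_{k-1})^2. \tag{10}$$

Multiplying (9) by (10) gives (8).

*Convergence.* By (8) and Lemma 1, $\{z_k\}$ is a Cauchy sequence, and its limit $x_*$ satisfies $\|x_*-z_k\|\le t_*-u_k$. In particular, $x_*\in\bar S(x_0,t_*)\subset S_1$. Letting $k\to\infty$ in (10) gives $F(x_*)=0$.

*Uniqueness.* Let $v\in S_1$ solve (1). By (a2) and (7), with $x=x_*$, $y=v$ and $T=I$,

$$\|v-x_*\|\le l_0\int_0^1\big((1-\tau)t_*+\tau t_*^1\big)\,d\tau\;\|v-x_*\|=\frac{l_0(t_*+t_*^1)}2\,\|v-x_*\|.$$

By (a6), $v=x_*$. $\square$

The same proof also applies when $l_0\eta>\frac12$, in the following form.

**Proposition 4.** *Omit the inequality $l_0\eta\le\frac12$ from conditions (A). The conclusions of Theorem 3 still hold in each of these cases:*

*(i) $c=l_0$, and the sequence (4) is well defined and nondecreasing with limit $t_*$, as (a5) and (a6) presuppose;*

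*(ii) $c=l$, and $\|F'(x_0)^{-1}F(y_0)\|\le\frac l2\eta^2$.*

*Proof.* For $c=l_0$, the proof above uses (a4) only to obtain $u_k<t_*\le1/l_0$. In case (i), the first inequality holds because no increment in (4) vanishes, and the second follows from (a6).

For $c=l$, Lemma 1 does not need the omitted inequality. It was used only to obtain (10) for $k=1$, which is the assumption in (ii). $\square$

## 3. NUMERICAL EXAMPLES

**Example 5.** Following [1, Example 10], let $F(x)=x^3-\alpha$ on $\Omega=(\alpha,2-\alpha)$, with $x_0=1$. Then $\eta=(1-\alpha)/3$ and $l_0=3-\alpha$, and (a3) holds for any $l\ge2\sup S_0$. The Lipschitz constant of $F'(x_0)^{-1}F'$ on the whole of $\Omega$ is $L=2(2-\alpha)$.

| $\alpha$ | $\eta$ | $l_0$ | $l$ | $l_0\eta$ | $l_1\eta$ | $L\eta$ |
|---|---|---|---|---|---|---|
| 0.49 | 0.17 | 2.51 | 2.12 | 0.4267 | 0.404… | 0.5134 |
| 0.40 | 0.20 | 2.60 | 2.00 | 0.5200 | 0.478… | 0.6400 |

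In both rows Kantorovich's condition $L\eta\le\frac12$ fails, while (3) holds strictly. Take $c=l$. Remark 2(b) gives $t_*<1/l_0<1-\alpha$, so (a5) and (a6) hold with $t_*^1=1/l_0$. Theorem 3 applies to the first row. Proposition 4(ii) applies to the second, since $|F(y_0)|/3=0.112/3<0.04=\frac l2\eta^2$.

**Example 6.** For $c=l$, Theorem 3 becomes false if $l_0\eta\le\frac12$ is deleted and nothing replaces it. Let $\Omega=B_1=B_2=\mathbb R$, $x_0=0$ and

$$F(x)=-\tfrac34+\int_0^x\max\{1-s,\tfrac12\}\,ds.$$

Then $F'(0)=1$ and $y_0=\eta=\frac34$, and (a2) holds with $l_0=1$. The derivative is constant on $S_0=(\frac12,1)$, so (a3) holds with $l=\frac1{10}$. These values give $l_1=\frac58$ and $l_1\eta=\frac{15}{32}<\frac12$, so (3) holds. They also give $\gamma=\frac15$, so $t_*\le\frac{15}{16}$ by Remark 2(b). Hence (a5) and (a6) hold with $t_*^1=1$.

However, the only zero of $F$ is $\frac54$, which lies outside $S_1=[-1,1]$. Thus, with $t_1$ defined by formula (6) of [1], the assumption $l_0\eta\le\frac12$ of [1, Remark 2], or a substitute such as that of Proposition 4(ii), must be read as part of [1, Theorem 3].
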